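# The Price of Sharing a Representation under Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for adversarially robust multi-task representation learning measure the learner against a predictor that is itself built on a shared representation. We study how much worse this benchmark can be than defending each task separately.

Consider tasks with a common input distribution that are solved exactly on clean data by a $k$-dimensional representation with regular heads, such as linear thresholds or Lipschitz functions on a bounded set. Suppose each task alone admits adversarial risk $\epsilon$ under the absolute loss. For every attack, some $k$-dimensional representation then has average adversarial risk $\tilde O(\sqrt{k\epsilon})$. It can be built from robust predictors for $\tilde O(\sqrt{k/\epsilon})$ random source tasks, and new tasks need no adversarial training.

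This rate is optimal up to logarithms once $k$ exceeds a polylogarithmic threshold. For every width $K$, we construct tasks with max-pooled linear heads, in input dimension growing with $K$, on which every regular model of width $K$ has average risk $\tilde\Omega(\min\{1,\sqrt{k\epsilon}\})$ under $\|\cdot\|_\infty$ attacks. The width enters only through a logarithm. For noiseless regression with linear heads and square loss, the worst-case price of sharing is instead a factor $\Theta(k)$ at every polynomial width, and an optimal design over source tasks attains it.

## 1 Introduction

Adversarial training is expensive, so it is attractive to do it once. A robust encoder is trained on many source tasks and frozen, and each later task only fits a small head [20]. Watkins, Nguyen-Tang, Ullah and Arora [24] gave a general statistical theory of this form of multi-task representation learning (MTRL). Assuming a condition called robust task diversity, they showed that the adversarial risk on the target task approaches that of $f_0^*\circ h^*$, where $h^*$ is the common representation.

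This controls the estimation error and leaves the approximation error open. On clean data the approximation error vanishes, because the tasks are assumed to share $h^*$. Under attack that assumption says little. It does not constrain predictions at perturbed inputs, and the best defenses for two tasks may treat those inputs very differently. We therefore ask: *if tasks share a low-dimensional representation, and each can be solved robustly, can they share a robust one?*

Let $k$ be the dimension of the clean representation. Let $\epsilon$ bound the adversarial Bayes risk of each task, which is the least adversarial risk of any predictor. Among representations of width $K\ge k$ with regular heads (Definition 1), we show that the best average adversarial risk under the absolute loss is, in the worst case,

$$\tilde\Theta\big(\min\{1,\sqrt{k\epsilon}\}\big),$$

provided that $k$ exceeds a polylogarithmic threshold. The hidden factors are logarithmic in $K$, in $1/\epsilon$ and in the regularity constant of the heads. Thus robustness can always be shared when $\epsilon$ is well below $1/k$. When $\epsilon$ is well above $1/k$, sharing can fail at every polynomial width, with any amount of data. Our results are the following.

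1. We round robust predictors for the source tasks into one $k$-dimensional representation with adversarial risk $\tilde O(\sqrt{k\epsilon})$, for an arbitrary attack. Randomly drawn tasks need no diversity assumption (Theorem 1). Fixed tasks need only a non-adversarial one (Theorem 2).
2. We prove a lower bound that matches up to logarithms (Theorem 3). Each hard task is solved robustly by reading one input coordinate. The hard tasks have max-pooled linear heads. For plain linear threshold heads we obtain the weaker bound $\tilde\Omega(\min\{1,k^{1/4}\sqrt\epsilon\})$.
3. For noiseless regression with linear heads and square loss, we give a rule for selecting source tasks, a problem raised in [24]. For any $\lambda>k$, it puts every target within a factor $\lambda$ of its adversarial Bayes risk (Theorem 4). No polynomial width improves the order of this factor in the worst case (Corollary 2).
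4. In the same regression setting, we characterize the worst-case width needed for a factor $\lambda$ through the approximate rank of the identity matrix, up to polynomial factors and a constant rescaling of $\lambda$ (Theorem 5).

### 1.1 Main difficulties and techniques

- The adversary knows which task it is attacking. A representation may be accurate for most tasks at every perturbed input, while each task still has some perturbation that defeats it. We avoid this by making the representation constant on most perturbation sets. We partition the space of source predictions at random, so the geometry of the inputs plays no role.
- The lower bound must hold for arbitrary encoders. It rests on a Nikodym-type property of Gaussian halfspaces. Given a latent vector, there is one small set of tasks such that any other label can be switched on while disturbing only that set. The switched label then looks like a typical positive label. We hide it among random decoys, so that locating it takes more information than a narrow representation holds.
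- For linear regression, the square root of the adversarial Bayes risk is a seminorm on tasks. Choosing source tasks becomes the problem of approximating its unit ball.

### 1.2 Prior work

**Adversarial transfer.** The closest work is [24], which adapts the task diversity of Tripuraneni, Jordan and Jin [22] to the adversarial loss. Deng et al. [7] analyze adversarial pretraining of linear representations. Nern et al. [19] bound the robustness of a linear head by the sensitivity of a given representation. These works do not bound the gap between the best shared representation and the task-wise adversarial Bayes risk. Recent optimal sample complexity results for robust learning [18, 12] and the law of robustness [4] concern a single task.

**Random partitions.** Głuch and Urbanke [10] make one classifier robust using padded partitions of the input space. Their benchmark is the optimal risk at a radius enlarged by the input or doubling dimension. Ours is the optimal risk under the same attack. We use the exponential shifts of Miller, Peng and Xu [17]. With the roles of tasks and inputs exchanged, our problem resembles learning under targeted poisoning, where a square-root rate is known [5]. There the corrupted positions may depend on the target. Our lower bound needs one set of corrupted positions that serves all targets.

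**Features and superposition.** Our hard inputs combine robust and non-robust coordinates, as in [23]. Toy models and experiments link adversarial vulnerability to superposition, the storage of many nearly orthogonal features in few dimensions [9, 11, 21]. Theorem 5 is a two-sided, worst-case version of that link, and its lower bound uses sparse data like those of [9]. Our regression upper bounds adapt the argument of Kadec and Snobar [15] and the sampling method of Clarkson [6]. Barvinok [2] proves closely related bounds for approximating convex bodies by polytopes.

## 2 Problem setup and preliminaries

Let $\mathcal X$ be the input space. Each task $w$ is a distribution on $\mathcal X\times[0,1]$. As in [22, 24], all tasks have the same input marginal $P$. Let $\pi$ be a distribution on a countable set of tasks, called an environment in [3]. Logarithms are natural. We assume that the functions we integrate are measurable and that empirical minimizers exist.

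**Attacks and risks.** An attack assigns to each $x$ an arbitrary set $\mathcal A(x)\subseteq\mathcal X$ containing $x$. For $g:\mathcal X\to[0,1]$, define

$$R_w(g)=\mathbb E|g(x)-y|,\qquad R_w(g,\mathcal A)=\mathbb E\sup_{z\in\mathcal A(x)}|g(z)-y|,\qquad \mathrm{opt}_w=\inf_g R_w(g,\mathcal A).$$

For binary labels and predictions, these are the standard and adversarial 0-1 risks and their optimum.

**Shared models.** A shared model consists of a representation $h:\mathcal X\to\mathcal U\subseteq\mathbb R^k$ and one head $f_w:\mathcal U\to[0,1]$ per task. Its width is $k$. The heads define the pseudometric

$$d_\pi(u,v)=\mathbb E_{w\sim\pi}|f_w(u)-f_w(v)|.$$

We place no restriction on $h$. The heads must be restricted, since otherwise one real number could encode the whole input.

**Definition 1 (Regular heads).** *Let $\Lambda\ge3$. A shared model of width $k$ is $(k,\Lambda)$-regular if, for every task distribution $\pi$ and every $\gamma\in(0,1]$, the set $\mathcal U$ contains a $\gamma$-net for $d_\pi$ with at most $(\Lambda/\gamma)^k$ points.*

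Appendix A verifies the following examples.

- $L_{\mathcal F}$-Lipschitz heads on the unit ball of a norm, with $L_{\mathcal F}\ge1$, have $\Lambda=3L_{\mathcal F}$.
- Affine heads followed by a fixed monotone link, such as a threshold, have $\Lambda=30$.
- *Max-pooled* heads, which take the maximum of such heads over fixed disjoint blocks of coordinates, have $\Lambda=30k$.
- Arbitrary heads on $\{0,1\}^k$ have $\Lambda=3$.

Let $\mathrm{cut}(h)$ be the probability, over $x\sim P$, that $h$ is not constant on $\mathcal A(x)$. For every task and every head $f$,

$$R_w(f\circ h,\mathcal A)\le R_w(f\circ h)+\mathrm{cut}(h).\tag{1}$$

**Assumption 1 (Shared on clean data, robust separately).** *There are a $(k,\Lambda)$-regular model $(h,(f_w))$, predictors $g_w:\mathcal X\to[0,1]$, and numbers $\epsilon_0\ge0$ and $\epsilon\in(0,1]$ such that*

$$\mathbb E_{w\sim\pi}R_w(f_w\circ h)\le\epsilon_0,\qquad \mathbb E_{w\sim\pi}R_w(g_w,\mathcal A)\le\epsilon.$$

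The shared model need not be robust, and the $g_w$ need not share anything. Fix an $\epsilon$-net $\mathcal C\subseteq\mathcal U$ as in Definition 1, and put

$$\Gamma=1+k\log(\Lambda/\epsilon)\ \ge\ 1+\log|\mathcal C|.$$

Let $\mathcal F_0$ be a class of target heads $\mathcal U\to[0,1]$. Write $\mathfrak R_m(\mathcal F_0)$ for its worst-case Rademacher complexity on $m$ points.

**Algorithm 1 (Round, then fit on clean data).** The inputs are source tasks $w_1,\dots,w_t$ and a rate $\beta>0$.

*Stage 1.* Draw independent exponential variables $(\xi_u)_{u\in\mathcal C}$ of rate $\beta$. Breaking ties in a fixed order, set

$$c(z,u)=\frac1t\sum_{j=1}^t|g_{w_j}(z)-f_{w_j}(u)|,\qquad \hat h(z)=\arg\min_{u\in\mathcal C}\{c(z,u)-\xi_u\}.$$

*Stage 2.* Given $m$ clean target examples, let $\hat f_0$ minimize the standard empirical risk of $f\circ\hat h$ over $f\in\mathcal F_0$.

The shifts $\xi_u$ are drawn once and are known to the adversary.

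## 3 Sharing with general heads

### 3.1 Upper bounds

We begin with tasks drawn from the environment.

**Theorem 1.** *Under Assumption 1, draw $w_1,\dots,w_t$ independently from $\pi$ and run Stage 1 with $\beta=\sqrt{\Gamma/\epsilon}$. For a fresh task $w\sim\pi$,*

$$\mathbb E\,R_w(f_w\circ\hat h,\mathcal A)\le5\epsilon_0+15\sqrt{\Gamma\epsilon}+\frac{2\Gamma}{t}.$$

*If every $f_w$ belongs to $\mathcal F_0$, then $\hat f_0\circ\hat h$ satisfies the same bound with $2\mathfrak R_m(\mathcal F_0)$ added.*

The last term is $O(\sqrt{\Gamma\epsilon})$ once $t\ge\sqrt{\Gamma/\epsilon}$. The attack and the input dimension affect the bound only through $\epsilon$.

For fixed tasks, some relation between the sources and the target is necessary. A relation between their standard risks is enough.

**Theorem 2.** *Let Assumption 1 hold with $\pi$ uniform on source tasks $1,\dots,t$. Suppose that the target task $0$ satisfies, for some $\nu>0$ and $\eta\ge0$ and for every $h':\mathcal X\to\mathcal U$,*

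$$\inf_{f\in\mathcal F_0}R_0(f\circ h')\le\frac1{\nu t}\sum_{j=1}^tR_j(f_j\circ h')+\eta.\tag{2}$$

*Then Algorithm 1, run on these source tasks with $\beta=\frac12\sqrt{\Gamma/(\nu\epsilon)}$, satisfies*

$$\mathbb E\,R_0(\hat f_0\circ\hat h,\mathcal A)\le4\sqrt{\frac{\Gamma\epsilon}{\nu}}+\frac{\epsilon_0+3\epsilon}{\nu}+\eta+2\mathfrak R_m(\mathcal F_0).$$

Condition (2) does not involve the attack. It follows from the task diversity of [22], with the standard risk of the true target predictor absorbed into $\eta$. However, that diversity must hold for all representations into $\mathcal U$, because rounding may leave the original class.

If the first stage of [24] outputs a regular model, that model can supply both the heads $f_j$ and the predictors $g_j$. Then $\epsilon$ is its adversarial source risk, and one may take $\epsilon_0=\epsilon$.

**Proof Sketch 1.** An attack changes the scores $c(\cdot,u)$ by $O(\epsilon)$ on average, so it can change the winner with probability $O(\beta\epsilon)$. The shifts cost $O(\Gamma/\beta)$ in standard risk. Inequality (1) adds these two costs. See Appendix C.1.

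### 3.2 Lower bounds

For $\epsilon\in(0,1/8]$, an integer $K\ge1$ and $\Lambda\ge3$, define

$$\sigma=\frac{\epsilon}{12},\qquad N=\Big\lceil30K\sigma^{-3/2}\log\big(20\Lambda\sigma^{-3/2}\big)\Big\rceil,\qquad \kappa=\big\lceil576\log^2(1/\sigma)\log N\big\rceil.\tag{3}$$

Thus $\kappa=O\big(\log^2(1/\epsilon)\,\log(K\epsilon^{-1}\log\Lambda)\big)$.

**Theorem 3.** *Let $k\ge\kappa$. There are $N$ binary tasks on $\mathbb R^d$, with $d\le N+k$, that have the following properties under the $\|\cdot\|_\infty$ attack of radius one.*

1. *A representation of width $k$ with max-pooled linear threshold heads has zero standard risk on every task.*
2. *Each task has a predictor with adversarial risk at most $\epsilon$ that thresholds a single input coordinate.*
3. *Every $(K,\Lambda)$-regular model $(h',(f'_j))$ satisfies*
$$\frac1N\sum_{j=1}^NR_j(f'_j\circ h',\mathcal A)\ge\frac1{50}\min\Big\{1,\sqrt{k\epsilon/\kappa}\Big\}.$$

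*There is also such a family with plain linear threshold heads in item 1, and with the bound $\frac1{32}\min\{1,(k/\kappa)^{1/4}\sqrt\epsilon\}$ in item 3.*

Item 3 concerns all regular models, so it applies however the model is trained. Fix $\epsilon$ as small as desired and let $\Lambda$ be polynomial in $k$. Then guaranteeing average adversarial risk below $1/50$ takes width exponential in $k$, even for linear threshold tasks. Appendix A gives a version with Lipschitz heads and a Lipschitz representation, as assumed in [24].

**Corollary 1.** *Let $\epsilon\in(0,1/8]$, $K\ge k\ge\kappa$ and $\Lambda\ge30k$. Consider all attacks and environments in which every task has $\mathrm{opt}_w\le\epsilon$ and some $(k,\Lambda)$-regular model has zero standard risk. The worst case, over these, of the infimal average adversarial risk of a $(K,\Lambda)$-regular model lies between*

$$\frac1{50}\min\Big\{1,\sqrt{k\epsilon/\kappa}\Big\}\qquad\text{and}\qquad\min\big\{1,15\sqrt{\Gamma\epsilon}\big\}.$$

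**Proof Sketch 2.** The latent vector has $L\approx k/\kappa$ Gaussian blocks, and each block switches on a fraction $p$ of the labels. Every task has a robust coordinate that displays its label unless it is masked. On a fraction $r=Lp$ of the inputs, we mask the tasks for which the first block is near its threshold. This costs each task about $rp$.

From such an input, the adversary can imitate a typical positive example of any chosen task. Only that task's own coordinate reveals the imitation, and a narrow representation cannot retain all these coordinates. The model must therefore err on true positives or on imitations. Either choice costs about $r=\sqrt{L\cdot rp}$. See Appendix C.2.

## 4 Sharing with linear heads and square loss

In this section, an *instance* consists of a marginal $P$, an attack $\mathcal A$, and a square-integrable map $h^*:\mathcal X\to\mathbb R^k$. Each $w\in\mathbb R^k$ is a task with label $\langle w,h^*(x)\rangle$. For a real-valued predictor $g$, let

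$$\rho_w(g)^2=\mathbb E\sup_{z\in\mathcal A(x)}\big(g(z)-\langle w,h^*(x)\rangle\big)^2,\qquad \|w\|_*=\inf_g\rho_w(g).$$

So $\|w\|_*^2$ is the adversarial Bayes risk of task $w$. A map $h:\mathcal X\to\mathbb R^K$ is *$\lambda$-competitive* if, for every $w\in\mathbb R^k$, some $v\in\mathbb R^K$ satisfies

$$\rho_w(\langle v,h\rangle)^2\le\lambda\|w\|_*^2.$$

This is a multiplicative guarantee, and it holds for every target task.

### 4.1 Selecting source tasks

**Theorem 4.** *For every instance and every $\lambda>k$, there is a $\lambda$-competitive representation of width $k$ for which one may take $v=w$. Its coordinates are linear combinations of robust predictors for at most $k(k+1)/2$ source tasks.*

The selection rule is to normalize tasks by $\|w\|_*$ and take the support of a D-optimal design [16]. The rule depends on the attack through this normalization, and it presumes knowledge of the Bayes risks.

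**Proof Sketch 3.** John's theorem writes every task as a combination of the selected tasks, with coefficients that are linear in $w$ and have total magnitude at most $\sqrt k\|w\|_*$. We combine the robust predictors with the same coefficients. See Appendix C.3.

### 4.2 The width needed for a given factor

Let $\mathsf K(k,\lambda)$ be the least $K$ such that every instance of dimension $k$ has a $\lambda$-competitive representation of width $K$.

For $\mu\in(0,1)$, let $\mathsf N(k,\mu)$ be the largest order of a real square matrix of rank at most $k$ with unit diagonal and off-diagonal entries in $[-\mu,\mu]$. It counts the features that can be stored and linearly read out in $k$ dimensions with interference $\mu$. It is finite, since the rows are bounded and $(1-\mu)$-separated in a space of dimension at most $k$.

**Theorem 5.** *For all $k\ge1$ and $\lambda>16$,*

$$\frac1{32\lambda}\,\mathsf N\Big(k,\frac1{8\sqrt\lambda}\Big)-k\ \le\ \mathsf K(k,\lambda)\ \le\ 6k\,\mathsf N\Big(k,\frac4{\sqrt\lambda}\Big).$$

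*The lower bound holds already for linear $h^*$ and $\|\cdot\|_\infty$ attacks.*

**Corollary 2.** *For each integer $a\ge1$ and all sufficiently large $k$,*

$$\mathsf K\Big(k,\frac{k}{1024(a+1)^2}\Big)>k^a.$$

*Moreover, there is an absolute constant $C$ such that, for all $k\ge1$ and $\lambda\ge256$,*

$$\frac{e^{k/(256\lambda)}}{64\lambda}-k\ \le\ \mathsf K(k,\lambda)\ \le\ k\lambda\,e^{Ck(\log\lambda)/\lambda}.$$

Together with Theorem 4, this shows that the best worst-case factor at width $k^a$ is $\Theta_a(k)$. For a fixed factor $\lambda\ge256$, width $e^{\Theta(k)}$ is necessary and sufficient.

**Proof Sketch 4.** If few source tasks cannot express the others with small coefficients, separating hyperplanes produce a large near-identity matrix. Conversely, such a matrix defines tasks whose robust predictors must ignore its diagonal. Removing the diagonal makes the rank large. See Appendix C.3.

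## 5 Conclusion

With regular heads and absolute loss, sharing a representation can raise adversarial risk from $\epsilon$ to about $\sqrt{k\epsilon}$, and Algorithm 1 achieves this rate. For noiseless linear regression, the worst-case price at polynomial width is a factor of order $k$.

Several questions remain open. For plain linear threshold tasks, our bounds have the same exponent of $\epsilon$, but leave the exponent of $k$ between $1/4$ and $1/2$. Our hard instances have input dimension growing with the competing width, and we do not determine the price in a fixed input dimension. Finally, Algorithm 1 searches a net of exponential size, and we do not know an efficient version.

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.

[2] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *IMRN*, 2014.

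[3] J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

[4] S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.

[5] B. Chornomaz, Y. Koren, S. Moran, and T. Waknine. Agnostic learning under targeted poisoning: optimal rates and the role of randomness. 2025.

[6] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

[7] Z. Deng, L. Zhang, K. Vodrahalli, K. Kawaguchi, and J. Zou. Adversarial training helps transfer learning via better representations. *NeurIPS*, 2021.

[8] R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.

[9] N. Elhage et al. Toy models of superposition. arXiv:2209.10652, 2022.

[10] G. Głuch and R. Urbanke. Constructing a provably adversarially-robust classifier from a high accuracy one. *AISTATS*, 2020.

[11] L. Gorton and O. Lewis. Adversarial examples are not bugs, they are superposition. arXiv:2508.17456, 2025.

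[12] S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[13] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.

[14] F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

[15] M. Kadec and M. Snobar. Some functionals over a compact Minkowski space. *Math. Notes*, 1971.

[16] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[17] G. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[18] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[19] L. F. Nern, H. Raj, M. Georgi, and Y. Sharma. On transfer of adversarial robustness from pretraining to downstream tasks. *NeurIPS*, 2023.

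[20] A. Shafahi et al. Adversarially robust transfer learning. *ICLR*, 2020.

[21] E. Stevinson et al. Adversarial attacks leverage interference between features in superposition. arXiv:2510.11709, 2025.

[22] N. Tripuraneni, M. I. Jordan, and C. Jin. On the theory of transfer learning: the importance of task diversity. *NeurIPS*, 2020.

[23] D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, and A. Mądry. Robustness may be at odds with accuracy. *ICLR*, 2019.

[24] A. Watkins, T. Nguyen-Tang, E. Ullah, and R. Arora. Adversarially robust multi-task representation learning. *NeurIPS*, 2024.

## A Remarks about the heads

**The examples of Section 2.** The Lipschitz case is the usual volume bound, and the case of $\{0,1\}^k$ is immediate.

For a monotone link $\psi$, the functions $w\mapsto\psi(\langle a_w,u\rangle+b_w)$, indexed by $u\in\mathbb R^k$, have pseudo-dimension at most $k$. Lemma 1 below gives a net of size $e(k+1)(2e/\gamma)^k\le(30/\gamma)^k$. For a maximum over $L\le k$ blocks, take the product of $(\gamma/L)$-nets of the blocks.

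**A Lipschitz version of Theorem 3.** In Appendix C.2, the last $LD$ input coordinates serve only to determine the labels, and the attack erases them. By the Sauer–Shelah lemma, each block $u_i$ has at most $(N+1)^D$ threshold patterns. We may therefore store its pattern as a point of the grid $\{0,1/N,\dots,1\}^D$.

The representation is then a coordinate projection, clipped to $[0,1]^{LD}$. Every head is $N$-Lipschitz on the grid points in $\|\cdot\|_\infty$, and extends to an $N$-Lipschitz map of the cube into $[0,1]$. The rest of the proof is unchanged.

## B Lemmas

We use the following known results.

**Lemma 1 (Haussler [13]).** *A class of $[0,1]$-valued functions of pseudo-dimension at most $k$ has a $\gamma$-net of at most $e(k+1)(2e/\gamma)^k$ of its members, in $L_1$ of any probability measure and for every $\gamma\in(0,1]$.*

**Lemma 2.** *If $D\ge4\mu^{-2}\log N$, then $\mathbb R^D$ contains $N$ unit vectors whose pairwise inner products are at most $\mu$ in absolute value.*

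For independent normalized sign vectors, Hoeffding's inequality bounds the failure probability by $N(N-1)e^{-D\mu^2/2}<1$.

**Lemma 3 (John [14]).** *For any norm $\|\cdot\|_*$ on $\mathbb R^k$, there is an inner product $(\cdot,\cdot)$ with $(w,w)\le\|w\|_*^2$ that has the following property. There are at most $k(k+1)/2$ vectors $w_i$ with $\|w_i\|_*=1$, and weights $c_i>0$ with sum $k$, such that $w=\sum_ic_i(w,w_i)w_i$ for all $w$.*

**Lemma 4 (Alon [1]).** *A real $N\times N$ matrix with unit diagonal and off-diagonal entries in $[-\mu,\mu]$, where $1/(2\sqrt N)\le\mu\le1/4$, has rank at least $c\log N/(\mu^2\log(1/\mu))$. Here $c>0$ is an absolute constant.*

## C Proofs

### C.1 Proofs in Section 3.1

**Lemma 5.** *Fix the source tasks, and let $\bar\epsilon=\frac1t\sum_jR_{w_j}(g_{w_j},\mathcal A)$. Then $\mathbb E_\xi\,\mathrm{cut}(\hat h)\le4\beta\bar\epsilon$. Moreover, for all $x\in\mathcal X$ and $u\in\mathcal C$,*

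$$\mathbb E_\xi\,c(x,\hat h(x))\le c(x,u)+\Gamma/\beta.$$

*Proof.* Fix $x$ and $a\ge0$. Conditionally on the other shifts, there is a real number $b$ such that $u$ beats every competitor at $x$ by more than $a$ exactly when $\xi_u>b+a$. For every real $b$,

$$\Pr(\xi_u>b+a)\ge e^{-\beta a}\Pr(\xi_u>b).$$

Average over the other shifts and sum over $u$. Since ties have probability zero, the winning margin exceeds $a$ with probability at least $e^{-\beta a}\ge1-\beta a$.

Let $\omega(x)=\frac1t\sum_j\sup_{z\in\mathcal A(x)}|g_{w_j}(z)-g_{w_j}(x)|$. Replacing $x$ by $z\in\mathcal A(x)$ changes every score by at most $\omega(x)$. So $\hat h$ is constant on $\mathcal A(x)$ if the margin exceeds $2\omega(x)$, and this fails with probability at most $2\beta\omega(x)$. Because $x\in\mathcal A(x)$, the triangle inequality through the label gives $\mathbb E\,\omega(x)\le2\bar\epsilon$. This proves the first claim.

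For the second claim, the definition of $\hat h$ gives $c(x,\hat h(x))\le c(x,u)+\max_v\xi_v$. Finally, $\mathbb E\max_v\xi_v\le(1+\log|\mathcal C|)/\beta$. ∎

In both proofs below, let $\bar u(x)\in\mathcal C$ satisfy $d_\pi(\bar u(x),h(x))\le\epsilon$. Assumption 1 and the triangle inequality give

$$\mathbb E\,c(x,\bar u(x))=\mathbb E_x\mathbb E_{w\sim\pi}|g_w(x)-f_w(\bar u(x))|\le\epsilon_0+2\epsilon.\tag{4}$$

Also, given $\hat h$ and the target task, symmetrization and contraction give

$$\mathbb E\,R_0(\hat f_0\circ\hat h)\le\inf_{f\in\mathcal F_0}R_0(f\circ\hat h)+2\mathfrak R_m(\mathcal F_0).\tag{5}$$

*Proof of Theorem 1.* Let $d_t(u,v)=\frac1t\sum_j|f_{w_j}(u)-f_{w_j}(v)|$. Since $d_t(u,v)\le c(x,u)+c(x,v)$, Lemma 5 and (4) imply

$$\mathbb E\,d_t(\hat h(x),\bar u(x))\le2\epsilon_0+4\epsilon+\Gamma/\beta.$$

A $[0,1]$-valued variable $X$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Hence $\mathbb E\exp\big(\frac t2[d_\pi(u,v)-2d_t(u,v)]\big)\le1$ for fixed $u$ and $v$. By Jensen's inequality, every fixed $v$ satisfies

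$$\mathbb E\max_{u\in\mathcal C}\,[d_\pi(u,v)-2d_t(u,v)]\le\frac{2\log|\mathcal C|}t.$$

Apply this with $v=\bar u(x)$, which does not depend on the source tasks. We obtain

$$\mathbb E\,R_w(f_w\circ\hat h)\le\epsilon_0+\epsilon+\mathbb E\,d_\pi(\hat h(x),\bar u(x))\le5\epsilon_0+9\epsilon+\frac{2\Gamma}\beta+\frac{2\Gamma}t.$$

By (1) and Lemma 5, the attack adds at most $4\beta\epsilon$. Our choice of $\beta$ gives $2\Gamma/\beta+4\beta\epsilon=6\sqrt{\Gamma\epsilon}$, and $9\epsilon\le9\sqrt{\Gamma\epsilon}$. For $\hat f_0$, apply (5) before (1). ∎

*Proof of Theorem 2.* By the triangle inequality, Lemma 5 and (4),

$$\mathbb E\,\frac1t\sum_jR_j(f_j\circ\hat h)\le\epsilon+\mathbb E\,c(x,\hat h(x))\le\epsilon_0+3\epsilon+\Gamma/\beta.$$

Apply (2), (5), (1) and Lemma 5 in turn. The terms involving $\beta$ sum to $\Gamma/(\nu\beta)+4\beta\epsilon=4\sqrt{\Gamma\epsilon/\nu}$. ∎

### C.2 Proofs in Section 3.2

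Both parts of Theorem 3 come from one construction.

**Lemma 6.** *Let $L\ge1$ be an integer, $r\in(0,1/8]$ and $\theta\in(0,1]$, and put $\sigma=\theta r^2/L$. Let $N$ and $D$ be integers with*

$$N\ge\frac{30K}{r\sigma}\log\frac{20\Lambda}{r\sigma},\qquad D\ge576\,\theta^{-2}\log^2(L/r)\log N.$$

*There are $N$ binary tasks on $\mathbb R^{N+LD}$ that are solved exactly on clean data by a representation of width $LD$, with linear threshold heads max-pooled over $L$ blocks. Under the $\|\cdot\|_\infty$ attack of radius one, each task has a one-coordinate predictor of risk at most $12\sigma$, while every $(K,\Lambda)$-regular model has average risk at least $r/4$.*

*Proof.* **Step 1: The tasks.** Let $p=r/L$. Choose $\tau$ with $\Pr(Z\ge\tau)=p$, where $Z$ is standard normal. Then $1\le\tau^2\le2\log(1/p)$. Put $\delta=\theta/\tau$ and $\mu=\theta/(6\tau^2)$. By Lemma 2 and the assumption on $D$, there are unit vectors $a_1,\dots,a_N\in\mathbb R^D$ with $|\langle a_j,a_l\rangle|\le\mu$ for $j\ne l$.

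Draw the following independently:

- standard Gaussian vectors $u=(u_1,\dots,u_L)$, each in $\mathbb R^D$;
- a set $S\subseteq[N]$ that contains each index independently with probability $\sigma$;
- a bit $\chi$ with $\Pr(\chi=1)=r$.

Define the labels and the set of tasks near the threshold by

$$y_j(u)=\mathbf 1\{\max_i\langle a_j,u_i\rangle\ge\tau\},\qquad B(u)=\{j:|\langle a_j,u_1\rangle-\tau|\le\delta\}.$$

The *mask* is $F=S$ if $\chi=0$, and $F=S\cup B(u)$ if $\chi=1$. The first $N$ coordinates of the input are

$$x_j=\begin{cases}0,&j\in F,\\ 2(2y_j(u)-1),&j\notin F.\end{cases}$$

The last $LD$ coordinates are $\tanh u$, applied coordinatewise. Inverting $\tanh$ recovers $u$ and gives the required clean representation. It may be defined arbitrarily where the inverse does not exist.

**Step 2: Each task is robustly solvable.** The predictor $z\mapsto\mathbf 1\{z_j>0\}$ is correct on all of $\mathcal A(x)$ unless $j\in F$. Let $\varphi$ be the normal density. We have $\delta\le\tau$ and $\tau\delta=\theta\le1$, and Mills' inequality gives $\varphi(\tau)\le2\tau p$. Therefore

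$$\Pr(j\in B(u))\le2\delta\varphi(\tau-\delta)\le2e\delta\varphi(\tau)\le11\theta p.$$

It follows that $\Pr(j\in F)\le\sigma+11r\theta p=12\sigma$.

**Step 3: Two attacks.** For a latent vector $u$ and a set $S$, define $z(u,S)\in\mathbb R^{N+LD}$ as follows. Its last $LD$ coordinates are zero. For $j\le N$, its $j$th coordinate is $+1$ if $y_j(u)=1$ and $j\notin S$, and is $-1$ otherwise.

Fix a $(K,\Lambda)$-regular model $(h',(f'_j))$. Write $R^{\rm adv}_j$ for its adversarial risk on task $j$, and put $G_j=f'_j(h'(z(u,S)))$. Let $E_j$ be the event that exactly one block satisfies $\langle a_j,u_i\rangle\ge\tau$. Its probability is

$$q=Lp(1-p)^{L-1}\ge7r/8.$$

Define

$$\alpha_j^0=\mathbb E[G_j\mid E_j,\ j\notin S],\qquad\alpha_j^1=\mathbb E[G_j\mid E_j,\ j\in S].$$

*The first attack* moves $x$ to $z(u,S)$, which always belongs to $\mathcal A(x)$. On $E_j$ the label is one. Since $\sigma\le1/64$,

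$$R_j^{\rm adv}\ge q(1-\sigma)(1-\alpha_j^0)\ge0.86\,r\,(1-\alpha_j^0).\tag{6}$$

*The second attack* is used when $\chi=1$ and $y_j(u)=0$. This event has probability at least $7r/8$, and we condition on it. Independently draw $\zeta$ from the law of $Z$ given $Z\ge\tau$. Obtain $u'$ from $u$ by replacing the first block with

$$u_1'=u_1+(\zeta-\langle a_j,u_1\rangle)a_j.$$

The components of a Gaussian along $a_j$ and orthogonal to $a_j$ are independent. So $u'$ has the Gaussian law conditioned on block 1 being the only block that reaches the threshold for task $j$. The map $z(\cdot,S)$ is symmetric in the blocks. Consequently, $z(u',S\cup\{j\})$ has exactly the law of $z(u,S)$ given $E_j$ and $j\in S$.

We claim that this point belongs to $\mathcal A(x)$ whenever $\|u_1'-u_1\|_2\le6\tau$. There are three cases for a coordinate $l\le N$.

- If $l\in F$, then $x_l=0$, so both signs can be reached.
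- If $l=j\notin F$, then $x_j=-2$ and the required value is $-1$.
- Otherwise, $\langle a_l,u_1\rangle$ is more than $\delta$ away from $\tau$, and it changes by at most $6\tau\mu=\delta$. Thus $y_l(u')=y_l(u)$, and the required value is $x_l/2$.

The remaining coordinates lie in $(-1,1)$ and can be set to zero. This proves the claim.

The shift is longer than $6\tau$ only if $\zeta>3\tau$ or $\langle a_j,u_1\rangle<-3\tau$. Since $\Pr(Z>3\tau)\le e^{-4\tau^2}p$, this has conditional probability at most $2e^{-4}<0.04$. The label is zero, so

$$R_j^{\rm adv}\ge\tfrac78\,r\max\{0,\alpha_j^1-0.04\}.\tag{7}$$

Averaging (6) and (7) gives

$$R_j^{\rm adv}\ge0.43\,r\,\big(0.96-(\alpha_j^0-\alpha_j^1)\big).\tag{8}$$

**Step 4: A narrow model cannot distinguish the two cases.** Let $\gamma=r\sigma/20$. Take a $\gamma$-net of the model's latent space for the uniform distribution on tasks. Its log-cardinality is at most $b=K\log(\Lambda/\gamma)$. Let $Q$ be the net point nearest to $h'(z(u,S))$, with ties broken in a fixed order. Then

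$$\frac1N\sum_j|G_j-f_j'(Q)|\le\gamma.$$

The events defining $\alpha_j^0$ and $\alpha_j^1$ each have probability at least $q\sigma$. So replacing each $G_j$ by $f'_j(Q)$ changes the average of $\alpha_j^0-\alpha_j^1$ by at most $2\gamma/(q\sigma)\le0.12$.

Now fix $u$. Let $\Delta_j(u)$ be the total variation distance between the laws of $Q$ given $j\in S$ and given $j\notin S$. Pinsker's inequality bounds the mutual information from below:

$$I\big(Q;\mathbf 1\{j\in S\}\big)\ge2\sigma(1-\sigma)\Delta_j(u)^2\ge\sigma\Delta_j(u)^2.$$

The indicators are independent, so these mutual informations sum to at most $I(Q;S)\le b$. Hence $\sum_j\Delta_j(u)^2\le b/\sigma$ for every $u$.

The event $E_j$ depends only on $u$, which is independent of $S$, and $f'_j$ takes values in $[0,1]$. By the Cauchy–Schwarz inequality and the assumption on $N$,

$$\frac1N\sum_j(\alpha_j^0-\alpha_j^1)\le0.12+\frac1N\sum_j\mathbb E[\Delta_j(u)\mid E_j]\le0.12+\sqrt{\frac b{Nq\sigma}}\le0.32.$$

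By (8), the average adversarial risk is at least $0.43\cdot0.64\,r\ge r/4$. ∎

*Proof of Theorem 3.* Take $\sigma$, $N$ and $\kappa$ from (3), and note that $64\sigma\le1$. Given $L$ and $\theta$, set $r=\sqrt{\sigma L/\theta}$. If $r\le1/8$, then $r\sigma\ge\sigma^{3/2}$ and $L/r=\theta r/\sigma\le1/\sigma$. So Lemma 6 applies whenever $r\le1/8$ and $D\ge\kappa/\theta^2$.

For max-pooled heads, take $\theta=1$, $D=\kappa$ and $L=\lfloor\min\{k/\kappa,1/(64\sigma)\}\rfloor$. Then $L\ge1$, $LD\le k$ and $r\le1/8$. Pad the representation with zeros to width $k$. Rounding down loses at most a factor of two in $L$, so

$$\frac r4\ge\frac1{4\sqrt2}\min\Big\{\sqrt{\frac{k\epsilon}{12\kappa}},\frac18\Big\}\ge\frac1{50}\min\Big\{1,\sqrt{k\epsilon/\kappa}\Big\}.$$

For linear threshold heads, take $L=1$, $D=k$ and $\theta=\max\{\sqrt{\kappa/k},64\sigma\}$. Then $r=\min\{(k/\kappa)^{1/4}\sqrt\sigma,1/8\}$, which gives the stated bound. ∎

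*Proof of Corollary 1.* The lower bound is Theorem 3, whose clean model is $(k,30k)$-regular. For the upper bound, Assumption 1 holds with $\epsilon_0=0$ and with any slightly larger $\epsilon'$ in place of $\epsilon$. Some realization of $\hat h$ attains the bound of Theorem 1. It uses the original heads, so after padding with zeros it is $(K,\Lambda)$-regular. Let $t\to\infty$ and $\epsilon'\downarrow\epsilon$. ∎

### C.3 Proofs in Section 4

Minkowski's inequality gives

$$\rho_{\sum_ic_iw_i}\Big(\sum_ic_ig_i\Big)\le\sum_i|c_i|\,\rho_{w_i}(g_i).\tag{9}$$

Thus $\|\cdot\|_*$ is a seminorm.

For the upper bounds, we may assume that it is a norm. Indeed, if $\|w\|_*=0$, choose $g_n$ with $\rho_w(g_n)\le2^{-n}$. For almost every $x$, these converge to the label uniformly on $\mathcal A(x)$. Their pointwise limit, set to zero where it does not exist, has zero risk. So we can spend one source task and one coordinate on each basis vector of the kernel, and treat a complement of the kernel separately. The stated bounds on the width and on the number of tasks are preserved.

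*Proof of Theorem 4.* Take $w_i$ and $c_i$ from Lemma 3, and choose $g_i$ with $\rho_{w_i}(g_i)\le\sqrt{\lambda/k}$. Define $h:\mathcal X\to\mathbb R^k$ by requiring that, for all $w$,

$$\langle w,h(z)\rangle=\sum_ic_i(w,w_i)\,g_i(z).$$

By the Cauchy–Schwarz inequality,

$$\sum_ic_i|(w,w_i)|\le\sqrt k\,\Big(\sum_ic_i(w,w_i)^2\Big)^{1/2}=\sqrt{k\,(w,w)}\le\sqrt k\,\|w\|_*.$$

Now (9) gives $\rho_w(\langle w,h\rangle)\le\sqrt\lambda\,\|w\|_*$. ∎

*Proof of the upper bound in Theorem 5.* Let $\mu=4/\sqrt\lambda$ and $n=\mathsf N(k,\mu)$. Say that a finite set $J$ *covers* $w$ if $w\in\mu^{-1}\mathrm{conv}(\pm J)$. We claim that every nonempty finite set $W$ has a subset of size at most $2n$ that covers at least half of $W$.

Draw $w_0,\dots,w_{2n}$ independently and uniformly from $W$. Call $i$ *isolated* if the other draws do not cover $w_i$. For an isolated $i$, separation gives a linear functional $\phi_i$ with $\phi_i(w_i)=1$ and $|\phi_i(w_l)|\le\mu$ for all $l\ne i$. The matrix $(\phi_i(w_l))$ over the isolated indices has rank at most $k$, so at most $n$ indices are isolated. By symmetry, $0$ is isolated with probability less than $1/2$. Some outcome of $w_1,\dots,w_{2n}$ therefore proves the claim.

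Let $W$ be a $1/2$-net of the unit sphere of $\|\cdot\|_*$, with $|W|\le5^k$. The unit ball is contained in $2\,\mathrm{conv}(\pm W)$. Apply the claim at most $3k$ times, each time to the points that remain uncovered. This gives a set $J\subseteq W$ of size at most $6kn$ that covers all of $W$.

Every $w$ can now be written as $\sum_{v\in J}c_vv$ with $\sum_v|c_v|\le2\|w\|_*/\mu$. Choose $g_v$ with $\rho_v(g_v)\le2$, and let $h=(g_v)_{v\in J}$. By (9),

$$\rho_w\Big(\sum_vc_vg_v\Big)\le4\|w\|_*/\mu=\sqrt\lambda\,\|w\|_*.\qquad∎$$

*Proof of the lower bound in Theorem 5.* Let $\mu=1/(8\sqrt\lambda)$ and $N=\mathsf N(k,\mu)$. Let $M=UV$ be a matrix attaining this value, with $U\in\mathbb R^{N\times k}$ and $V\in\mathbb R^{k\times N}$. Let $s\in\{0,1\}^N$ have independent coordinates of mean $p=\mu^2$. The input is

$$x(s)=\big(\mu^{-1}(M-I)s,\ s\big)\in\mathbb R^{2N},$$

and the attack is the $\|\cdot\|_\infty$ ball of radius one. Changing one bit of $s$ is an allowed perturbation.

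Let $h^*$ apply $V$ to the last $N$ coordinates, and let $w_j$ be the $j$th row of $U$. The label of task $w_j$ is $(Ms)_j=\mu x_j+s_j$. The predictor $z\mapsto\mu z_j$ errs by at most $\mu+s_j$ under attack, so $\|w_j\|_*\le2\mu$.

Suppose that $h:\mathbb R^{2N}\to\mathbb R^K$ is $\lambda$-competitive. Then there are predictors $g_j=\langle v_j,h\rangle$ with $\rho_{w_j}(g_j)\le2\mu\sqrt\lambda=1/4$. Let $s^{l,0}$ and $s^{l,1}$ denote $s$ with its $l$th bit set to $0$ and to $1$. Define

$$e_j(s)=(Ms)_j-g_j(x(s)),\qquad T_{jl}=\mathbb E\big[e_j(s^{l,1})-e_j(s^{l,0})\big].$$

The matrix $T$ has three properties.

- Its rank is at most $k+K$, since the functions $e_j$ span a space of at most that dimension.
- Both $x(s^{j,0})$ and $x(s^{j,1})$ lie in $\mathcal A(x(s))$. Hence $T_{jj}\ge1-2\rho_{w_j}(g_j)\ge1/2$.
- The variables $(s_l-p)/\sqrt{p(1-p)}$ are orthonormal, and the coefficients of $e_j$ along them are $\sqrt{p(1-p)}\,T_{jl}$. Bessel's inequality gives $p(1-p)\sum_lT_{jl}^2\le\mathbb E\,e_j^2\le1/16$.

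Using $(\mathrm{tr}\,T)^2\le\mathrm{rank}(T)\,\|T\|_F^2$, we conclude that

$$k+K\ge\frac{N^2/4}{N/(16p(1-p))}=4Np(1-p)\ge\frac N{32\lambda}.\qquad∎$$

*Proof of Corollary 2.* Let $b=2a+2$, and choose a prime $q\in(\sqrt k/2,\sqrt k]$. For large $k$ we have $q>b$. As in [8], consider the normalized indicator vectors of the graphs of polynomials of degree at most $b$ over $\mathbb F_q$. These are $q^{b+1}$ unit vectors in $\mathbb R^{q^2}$, and their pairwise inner products lie in $[0,b/q]$. Hence

$$\mathsf N(k,2b/\sqrt k)\ge(\sqrt k/2)^{b+1}.$$

Apply Theorem 5 with $\lambda=k/(256b^2)$. It gives $\mathsf K(k,\lambda)\ge2^{-b-1}k^{a+1/2}-k$, which exceeds $k^a$ for large $k$.

For the second statement, Lemma 2 gives $\mathsf N(k,\mu)\ge\frac12e^{k\mu^2/4}$. For $\mu\le1/4$, Lemma 4 gives

$$\mathsf N(k,\mu)\le\max\Big\{\frac1{4\mu^2},\ \exp\big(c^{-1}k\mu^2\log(1/\mu)\big)\Big\}.$$

Substituting these two bounds into Theorem 5 completes the proof. ∎
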